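# How Much Can Parameter Expansion Gain Over Reparameterization?

Claude

*Autonomous unpublished manuscript*

Liu and Wu showed that parameter-expanded data augmentation (PX-DA) with a Haar prior is at least as fast as every reparameterization taken from the same group. We ask how much faster it can be when the joint posterior of the parameter and the missing data is log-concave and the group consists of translations in $k$ directions. If the parameter is scalar, some reparameterization has relaxation time and asymptotic variances within a factor $Ck$ of those of PX-DA. Here $C$ is universal, and the dimension of the missing data plays no role. For a parameter of any dimension, centering at the conditional mean achieves the same bound, provided that the centering may depend on the orbit. An example attains the order $k$ against all linear reparameterizations and all those with a bounded Lipschitz constant. Two further examples, both with $k=1$, mark the limits of the bound. In one, PX-DA gives independent draws and no linear reparameterization is geometrically ergodic. In the other, the parameter is two-dimensional, and every reparameterization that ignores the orbit inflates some asymptotic variance by more than a prescribed factor.

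KEY WORDS: Asymptotic variance; Data augmentation; Haar measure; Localization; Log-concavity; Partial centering; Rate of convergence.

## 1. INTRODUCTION

A slow data augmentation (DA) algorithm (Tanner and Wong 1987) can be repaired by transforming the missing data. The transformation may be a fixed function of the parameter, as in centering, efficient augmentation, and partial noncentering (Gelfand, Sahu, and Carlin 1995; Meng and van Dyk 1997; Papaspiliopoulos, Roberts, and Sköld 2007). It may instead be drawn at random in each iteration, as in marginal augmentation and PX-DA (Meng and van Dyk 1999; Liu and Wu 1999). Liu and Wu (1999, cor. 3) ranked the two approaches: within one group, no reparameterization beats the Haar prior. In their normal example, however, the best reparameterization ties with it.

Later work strengthened the orderings among these algorithms. Hobert and Marchev (2008) compared operator norms and asymptotic variances, and Khare and Hobert (2011) compared eigenvalues; see Roy, Khare, and Hobert (2024) for a review. These results give the direction of the improvement but do not limit its size. Papaspiliopoulos and Roberts (2008) showed that the parameterization can decide geometric ergodicity. Ascolani, Lavenant, and Zanella (2024) bounded the rate of log-concave Gibbs samplers through a condition number. We know of no earlier converse to the corollary of Liu and Wu for general log-concave models.

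In this article we prove such a converse for translation groups. The posterior need not be smooth or well conditioned, so probit regression with a log-concave prior is covered, as are canonical generalized linear mixed models with known variance components and log-concave priors. If the parameter is scalar, or if the reparameterization may depend on the orbit, the advantage of a $k$-dimensional group is at most of order $k$, simultaneously for all functions of the parameter. The analytic input is the moment-map estimate that OpenAI (2026) used to prove the logarithmic Brunn–Minkowski inequality. Our task is to remove the dimension of the missing data from its consequences, and to pass from linear functions to all functions.

Section 2 gives an example in which the advantage over linear reparameterizations is exactly $k+1$. Section 3 defines the gain of parameter expansion. Section 4 bounds it for linear functions, and Section 5 proves the main theorem. Section 6 contains three lower bounds, and Section 7 lists what remains open.

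## 2. A SIMPLE EXAMPLE

A Poisson process of unit intensity runs on a window $[-\theta/2,\theta/2]$ of unknown length. We observe that it has $k$ points, and their positions $\beta\in R^k$ are missing. Write $\|\beta\|=2\max_i|\beta_i|$. Under a flat prior,

$$f(\theta,\beta\mid \mathbf y)\propto e^{-\theta}\,1\{\|\beta\|\le\theta\}.\tag{1}$$

This density is log-concave, and $\theta\sim\text{gamma}(k+1)$. The group of all translations of $\beta$ has a single orbit, so the Haar PX-DA algorithm gives independent draws.

Partial centering replaces $\beta$ by $w=\beta-a\theta$ for some $a\in R^k$. Given $w$, the parameter has a unit exponential density truncated to an interval, whose variance is at most 1. The lag-1 autocorrelation of $\theta$ is therefore

$$1-\frac{E\operatorname{var}(\theta\mid w)}{\operatorname{var}\theta}\ge\frac{k}{k+1}$$

for every $a$. When $a=0$, the statistic $\|\beta\|\sim\text{gamma}(k)$ is sufficient, and $\theta-\|\beta\|$ is an independent exponential variable. The squared maximal correlation, which is the rate of convergence, is then exactly $k/(k+1)$ (Dembo, Kagan, and Shepp 2001). Thus the best partial centering has relaxation time $k+1$, against 1 for PX-DA.

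## 3. THE GAIN OF PARAMETER EXPANSION

We suppress the observed data, and all expectations refer to the posterior. The letters $C$ and $c$ denote positive universal constants that may change from line to line. We use freely that marginals and weak limits of log-concave laws are log-concave, and that such a law has a log-concave density on the affine hull of its support (Prékopa 1973; Borell 1974). The following conditions hold throughout.

*Condition (a).* The parameter $\theta\in R^p$ and the missing data $\mathbf z\in R^N$ have a jointly log-concave posterior density.

*Condition (b).* The group consists of the translations along a $k$-dimensional subspace, $k\ge1$. In suitable linear coordinates, $\mathbf z=(\beta,r)$ with $\beta\in R^k$, and $t_\alpha(\beta,r)=(\beta+\alpha,r)$.

Here $r$ labels the orbit, and it is absent when $k=N$. The Haar PX-DA algorithm is the DA algorithm with missing data $r$ (Liu and Wu 1999, remark 5).

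A *reparameterization* is the DA algorithm with missing data $(\beta-A(\theta),r)$, where $A$ is measurable. This is PX-DA with the degenerate prior $\delta_{A(\theta)}$. It is a *partial centering* if $A$ is linear. If we allow $A=A(\theta,r)$, we call the reparameterization *orbitwise*.

For square-integrable $h(\theta)$, the two chains have Dirichlet forms

$$\mathcal E_H(h)=E\operatorname{var}(h\mid r),\qquad \mathcal E_A(h)=E\operatorname{var}(h\mid\beta-A,r).$$

The inequality $\mathcal E_A\le\mathcal E_H$ gives the corollary of Liu and Wu, and it also holds for orbitwise $A$. We define the *gain* $G(A)\in[1,\infty]$ as the smallest constant such that

$$\mathcal E_H(h)\le G(A)\,\mathcal E_A(h)\quad\text{for all }h.$$

Let $\lambda$ denote the rate of convergence of a chain, so that $1/(1-\lambda)$ is its relaxation time. Let $v(h)$ denote the asymptotic variance of its ergodic averages.

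*Proposition 1.* If $G(A)\le K$, then $1-\lambda_H\le K(1-\lambda_A)$ and $v_A(h)\le(2K-1)v_H(h)$ for all $h$. Conversely, if $K\ge1$ and $v_A(h)\le Kv_H(h)$ for all $h$, then $G(A)\le K$.

*Proof.* A DA operator is self-adjoint and nonnegative (Liu, Wong, and Kong 1994). Hence $1-\lambda=\inf_h\mathcal E(h)/\operatorname{var}h$, $v(h)\ge\operatorname{var}h$, and

$$v(h)+\operatorname{var}h=2\sup_g\{2\operatorname{cov}(h,g)-\mathcal E(g)\}.$$

The first assertion follows. The second follows by inverting this Legendre transform. ∎

## 4. LINEAR FUNCTIONS AND PARTIAL CENTERING

### 4.1 Two Inequalities for Log-Concave Laws

The two lemmas of this section are consequences of the estimate of OpenAI (2026), and we claim no novelty for them. When $V_2=0$, the first follows from the varentropy bound (see Fradelizi, Madiman, and Wang 2016).

*Lemma 1.* Let $V_1,V_2:R^d\to(-\infty,\infty]$ be convex, with $d\ge2$, and let $e^{-V_1-V_2}$ be a probability density. Under this density, $E(V_1-V_2-\ell)^2\le d$ for some affine function $\ell$.

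*Proof.* Put $V=V_1+V_2$ and $m=V_1-V_2$. Suppose first that the $V_i$ are smooth, with Hessians bounded above and below by positive multiples of $I$. Translate so that the mean is 0. Write $\nabla^*W=W\cdot\nabla V-\operatorname{div}W$, and let $\nabla^*$ act on matrices row by row. We use two known facts.

(F1) There is a smooth $\psi$ such that $\tau=(D^2\psi)^{-1}$ is positive definite and bounded, and $\nabla^*\tau=x$.

(F2) Let $Bu=\nabla^*(\tau\nabla u)$. Every square-integrable function orthogonal to $B(B-1)u$ for all $u\in C_c^\infty$ is affine.

In (F1), $\psi$ is the Legendre transform of the moment potential of Cordero-Erausquin and Klartag (2015); see Klartag (2014) and Fathi (2019, thm. 2.3, cor. 2.4). OpenAI (2026, sec. 3) gives a full construction for even $V$ by truncating to balls. Evenness is needed there only to center the truncations and to bound their potentials $\varphi$ from below. For general $V$, center each truncation by a translation, place the minimum of $\varphi$ at 0, and integrate

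$$\varphi(y)-\varphi(0)\ge(y\cdot\nabla\varphi(z))_+-z\cdot\nabla\varphi(z)$$

against $e^{-\varphi(z)}dz$. This gives the required bound $\varphi(y)-\varphi(0)\ge c_V|y|-d$, uniformly over large truncations. Fact (F2) is established within the proof of the density lemma in OpenAI (2026, sec. 5), in a step that does not use parity.

For $u\in C_c^\infty$, put $U=D^2u$, $Q=\tau U\tau$, $W=\nabla^*Q$, and $F=\nabla^*W$. The symmetry of $D^3\psi$ gives $W=\tau\nabla(B-1)u$, so $F=B(B-1)u$. We need

$$M:=E\operatorname{tr}(D^2V\,QU\tau)\le EF^2.\tag{2}$$

This comes from the tensor argument of OpenAI (2026, sec. 6), which Liu, Sun, and Xiong (2026) also used in the centered setting. We verify it here. For smooth vector fields with compact support, integration by parts gives

$$E(\nabla^*X\,\nabla^*Y)=E(\partial_iX^j\,\partial_jY^i+V_{ij}X^iY^j),\tag{3}$$

with repeated indices summed. The integrands that follow are invariant under linear changes of coordinates, so at each point we write them in coordinates where $\tau=I$. Put $T=D^3u$, $S_{aij}=U_{ac}\psi_{cij}$, and $S'_{aij}=S_{jai}$. Then

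$$\partial_iQ^{aj}=(T-S-S')_{aij},\qquad \partial_j(\tau\nabla u_a)^i=(T-S)_{aij}.$$

Apply (3) to the $a$th row of $Q$ and to $\tau\nabla u_a$, and sum over $a$. This gives

$$E(U\cdot DW)=M+E\{(T-S-S')\cdot(T-S)\}.$$

Next differentiate the $a$th row of $\nabla^*\tau=x$ with respect to $x_i$, multiply by $(QU)_{ia}$, and integrate by parts. This gives

$$E|U|^2=M+E\{(S+S'-2T)\cdot S\}.$$

Because $T\cdot S'=T\cdot S$ and $|S'|=|S|$, the two identities yield

$$E(2U\cdot DW-|U|^2)=M+2E\,|T-(S+S')/2|^2.$$

The left side is at most $E|DW|^2$. The matrix $DW$ is symmetric in these coordinates, so (3) gives $E|DW|^2\le EF^2$. This proves (2).

Now $-D^2V\le D^2m\le D^2V$, and $E\operatorname{tr}(\tau D^2V)=E(x\cdot\nabla V)=d$. By the Cauchy–Schwarz inequality,

$$|E(mF)|=|E\operatorname{tr}(D^2m\,Q)|\le(dM)^{1/2}\le(d\,EF^2)^{1/2}.$$

By (F2), this extends to every $F$ orthogonal to the affine functions. Take $F=m-\ell$, where $\ell$ is the projection of $m$ on the affine functions.

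In general, take the $V_i$ lower semicontinuous. Replace each by $\inf_y\{V_i(y)+n|x-y|^2/2\}$, convolve with $\mathrm N(0,n^{-2}I)$, and add $|x|^2/n$. These functions are of the kind just treated and converge pointwise to $V_i$. The sum of the two infima increases with $n$ and is eventually coercive, so the normalizing constants tend to 1 by dominated convergence. The resulting $\ell_n$ are bounded in $L^2$ of a small ball inside the support. Pass to a convergent subsequence and apply Fatou's lemma. ∎

We write TV for the total variation distance between laws.

*Lemma 2.* Let $(Y,X)$ have a log-concave density $f$, where $Y$ is scalar and $X$ has dimension at most $d$, $d\ge2$. Put $\sigma^2=E\operatorname{var}(Y\mid X)$. Then

(i) $E\{Y-\ell(X)\}^2\le48(d+1)\sigma^2$ for some affine $\ell$;

(ii) $\mathrm{TV}\{(Y,X),(Y+\delta,X)\}\le2\delta/\sigma$ for all $\delta>0$.

*Proof.* By appending independent coordinates, we may assume that $X\in R^d$. Let $(Y,X,T)$ have density $e^{-t}$ on the convex set $\{t\ge-\log f(y,x)\}$. Given $(X,T)$, the variable $Y$ is uniform on an interval. Its length $H(X,T)$ is concave, and it contains a mode $y_0(X)$ of $f(\cdot,X)$.

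The distances $R_1,R_2$ from $Y$ to the two endpoints have the common density $u\mapsto\iint1\{H>u\}e^{-t}dx\,dt$, which is decreasing and log-concave. Let $\kappa$ be its mean. Its hazard rate increases, so the density is at most $1/\kappa$, and the law is dominated in convex order by the exponential law with mean $\kappa$ (Barlow and Proschan 1975). Consequently,

$$\kappa^2\le EH^2/4\le3\sigma^2,\qquad \sigma^2\le E(Y-y_0)^2\le ER_1^2+ER_2^2\le4\kappa^2.$$

The distance in (ii) is at most $P(R_2<\delta)\le\delta/\kappa$, which proves (ii).

For (i), put $s=1/(2\kappa)$ and $M_\pm(x)=E(e^{\pm sY}\mid X=x)$. Because $Ee^{\pm s(Y-y_0)}\le Ee^{sR_1}\le2$, we have $Z:=E(M_+M_-)^{1/2}\le2$. The functions $V_\pm=-\frac12\log(f_XM_\pm)$ are convex, and $e^{-V_+-V_-}$ dominates $f_X$ and has integral $Z$. Put $m=V_--V_+$. Lemma 1 gives an affine $\ell$ with $E\{m(X)-\ell(X)\}^2\le2d$. Moreover, $E\cosh(sY-m)=Z$, so $E(sY-m)^2\le2$. Hence $E(Y-\ell/s)^2\le16(d+1)\kappa^2\le48(d+1)\sigma^2$. ∎

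Suppose that $X\in R^n$ is log-concave with nonsingular covariance $\Sigma$. Standardize $X$ and rotate a given vector $b$ onto the first axis. The two parts of Lemma 2 then give

$$\mathrm{TV}(X,X+b)\le C\sqrt n\,|\Sigma^{-1/2}b|.\tag{4}$$

### 4.2 Removing the Dimension of the Missing Data

Applied directly, Lemma 2 would cost a factor $N$. To replace $N$ by $k$, we use a form of the localization lemma (Lovász and Simonovits 1993; Fradelizi and Guédon 2006).

*Lemma 3.* Let $(X,X')$ have a log-concave density, and let $\Gamma(X)\in R^j$ be integrable with mean 0. There is a $\sigma$-field $\mathcal F\subset\sigma(X)$ such that $E(\Gamma\mid\mathcal F)=0$ and, almost surely, the law of $(X,X')$ given $\mathcal F$ is log-concave and confines $X$ to an affine subspace of dimension at most $j$.

*Proof.* Assume that $X$ has more than $j$ coordinates. Enumerate the pairs $(P,q)$, where $P$ projects onto $j+1$ coordinates and $q\in R^{j+1}$ is rational. Starting from the trivial partition, we refine once for each pair. For each cell $K$, the map

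$$u\mapsto E[\Gamma\,1_K\operatorname{sgn}\{u\cdot(PX-q)\}]$$

from the sphere $S^j$ to $R^j$ is continuous and odd. It vanishes at some $u$ by the Borsuk–Ulam theorem, and we cut $K$ along the corresponding hyperplane. All cells are convex, and $\Gamma$ has integral 0 on each.

Let $\mathcal F$ be generated by these partitions. By martingale convergence, $E(\Gamma\mid\mathcal F)=0$, and the conditional law is a weak limit of log-concave laws. Under it, $X$ lies in an intersection of closed cells. No projection $P$ of this convex set has a rational interior point, so its dimension is at most $j$. ∎

Because $\mathcal F\subset\sigma(X)$, conditioning on $\mathcal F$ leaves the law of $X'$ given $X$ unchanged.

*Theorem 1.* Under Conditions (a) and (b), let $A(\theta)=A_0\theta$, where

$$A_0=E\operatorname{cov}(\beta,\theta\mid r)\,\{E\operatorname{cov}(\theta\mid r)\}^{-1}.$$

Then $\mathcal E_H(h)\le144k\,\mathcal E_A(h)$ for every linear function $h$.

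*Proof.* Put $Y=h(\theta)$, which we may assume nonconstant, and $w=\beta-A_0\theta$. The vector $\Gamma(r)=\operatorname{cov}(w,Y\mid r)\in R^k$ has mean 0. Apply Lemma 3 with $X=r$ and $X'=(Y,w)$, and write $E'$ for expectation given $\mathcal F$. Under $E'$, the pair $(w,r)$ has dimension at most $2k$. Lemma 2 therefore gives an affine $\ell$ with

$$E'\{Y-\ell(w,r)\}^2\le48(2k+1)\,E'\operatorname{var}(Y\mid w,r).$$

Under $E'$, the residual $e=Y-E(Y\mid r)$ is orthogonal to all functions of $r$. It is also orthogonal to $w$, because $E'\Gamma=0$. Hence $E'e^2=E'\{e(Y-\ell)\}$, which implies $E'e^2\le E'(Y-\ell)^2$. Take expectations. ∎

## 5. A CONVERSE TO THE OPTIMALITY OF THE HAAR PRIOR

*Theorem 2.* Suppose that Conditions (a) and (b) hold.

(i) If $p=1$, there is a continuous, piecewise linear $A(\theta)$ with $G(A)\le Ck$.

(ii) For every $p$, the orbitwise centering $A(\theta,r)=E(\beta\mid\theta,r)$ has $G(A)\le Ck$.

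The proof first finds the length $\rho(\theta)$ of a typical Haar step from $\theta$. It then shows that the reparameterized missing data cannot reliably distinguish parameter values at distance $c\rho(\theta)/\sqrt k$. In Sections 5.1 and 5.2 we take $p=1$. We write $\pi$ for the density of $\theta$, and $I$ for the interior of its support.

### 5.1 The Length of a Haar Step

*Lemma 4.* There is a positive, $\frac14$-Lipschitz function $\rho$ on $I$ with the following properties.

(i) Each interval $J_x=[x-\rho(x),x+\rho(x)]$ lies in $I$, and $\log\pi$ is $2/\rho(x)$-Lipschitz on it.

(ii) Under the posterior restricted to $\theta\in J_x$, we have $E\operatorname{var}(\theta\mid r)\ge\rho(x)^2/12$.

(iii) $\mathcal E_H(u)\le C\,E\{\rho(\theta)^2u'(\theta)^2\}$ for every locally absolutely continuous $u$.

*Proof.* Let $g$ be the density of $(\theta,r)$, and put

$$\Omega(x,s)=\int\min\{g(x-s,r),g(x+s,r)\}\,dr,\qquad \rho_0(x)=\sup\{s:\Omega(x,s)\ge\pi(x)/2\}.$$

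If $r$ is absent, omit the integral. The function $\Omega(x,\cdot)$ is even and log-concave, and $0<\rho_0<\infty$ on $I$. At distance less than $\rho_0(x)$ from $x$ we have $\pi\ge\pi(x)/2$, and hence also $\pi\le2\pi(x)$ by log-concavity.

If $|x'-x|+s'\le s<\rho_0(x)$, then $\Omega(x',s')\ge\Omega(x,s)\ge\pi(x')/4$. Log-concavity gives $\Omega(x',s'/2)\ge\pi(x')/2$. Thus $2\rho_0(x')\ge\rho_0(x)-|x-x'|$. Define

$$\rho(x)=\tfrac14\sup_{x'}\{\rho_0(x')-|x-x'|\}.$$

Then $\rho$ is $\frac14$-Lipschitz and $\rho_0/4\le\rho\le\rho_0/2$. Part (i) follows because the concave function $\log\pi$ varies by at most $\log4$ within distance $2\rho(x)$ of $x$.

For $\theta\in J_x$, the density $g(\theta,r)$ dominates $\min_\pm g(x\pm\rho(x),r)$. This component carries at least a quarter of the restricted mass. Under it, $\theta$ is uniform on $J_x$ and independent of $r$. This proves (ii).

For (iii), let $\pi_r$ and $F_r$ be the density and distribution function of $\theta$ given $r$, and put $l_r=\min(F_r,1-F_r)/\pi_r$. Given $r$, the variable $\log\{F_r/(1-F_r)\}$ is standard logistic. The Poincaré inequality for that law gives $\operatorname{var}(u\mid r)\le C\,E(l_r^2u'^2\mid r)$. It remains to show that $E(l_r^2\mid\theta)\le C\rho(\theta)^2$.

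Suppose that $l_r(x)\ge s$, so that both tails at $x$ have mass at least $s\pi_r(x)$. Then the slopes of $\log\pi_r$ at $x$ lie in $[-1/s,1/s]$, and $[x,x+s/2]$ has mass at most $(\sqrt e-1)s\pi_r(x)$. If $\pi_r(x+s/2)<\pi_r(x)/e$, the rest of the right tail has mass at most $s\pi_r(x)/(2e)$. The total is then less than $s\pi_r(x)$, a contradiction. The same argument applies on the left, so $\pi_r(x\pm s/2)\ge\pi_r(x)/e$. Therefore, for $s>2\rho_0(x)$,

$$P\{l_r(x)\ge s\mid\theta=x\}\le e\,\Omega(x,s/2)/\pi(x)\le e\,2^{-s/\{2\rho_0(x)\}}.$$

Integrating this bound completes the proof. ∎

### 5.2 Overlap of the Imputation Distributions

*Lemma 5.* Let $(\theta,X)$ have a log-concave density $f$ on $[-1,1]\times R^n$, and let the marginal density $\pi$ of $\theta$ have a 2-Lipschitz logarithm. For $|\delta|\le1/4$ and $b\in R^n$, put $\eta=\mathrm{TV}\{(\theta,X),(\theta+\delta,X+b)\}$. If $|x|\le1/2$, then the law of $X$ given $\theta=x$ and the law of $X-b$ given $\theta=x+\delta$ are within $C(\sqrt\eta+|\delta|)$ in total variation.

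*Proof.* We may assume that $0<\sqrt\eta\le1/4$. The function

$$O(t)=\int\min\{f(t,z),f(t+\delta,z+b)\}\,dz$$

is log-concave, with $O\le\pi$ and $\int(\pi-O)=\eta$. On each side of $x$, within distance $\sqrt\eta$, there is thus a point where $\pi-O\le\sqrt\eta$. Because $\pi$ is $C$-Lipschitz, log-concavity gives $O(x)\ge\pi(x)-C\sqrt\eta$. The two conditional laws have common mass at least $O(x)/\max\{\pi(x),\pi(x+\delta)\}$, and $\pi\ge c$. ∎

*Lemma 6.* Let $P_x$ be the law of $(\beta-A(\theta),r)$ given $\theta=x$. There is a continuous, piecewise linear $A$ such that

$$\mathrm{TV}(P_x,P_{x'})\le1/2\quad\text{whenever }|x-x'|\le c\rho(x)/\sqrt k.\tag{5}$$

If $r$ is absent, then $A(\theta)=E(\beta\mid\theta)$ also satisfies (5).

*Proof.* The map $x\mapsto x+\rho(x)/2$ is an increasing bijection of $I$ with no fixed point. Its forward and backward iterates from any point give knots $x_j$ that divide $I$ into intervals. On $[x_j,x_{j+1}]$, let $A$ have the slope $a_j$ that Theorem 1 assigns to the posterior restricted to $J_{x_j}$.

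Rescale $J_{x_j}$ to $[-1,1]$ and put $X=(\beta-a_j\theta,r)$. Theorem 1 and Lemma 4(ii) give $E\operatorname{var}(\theta\mid X)\ge c/k$. By Lemma 2(ii), Lemma 5 applies with $b=0$ and $\eta\le C\sqrt k|\delta|$. Hence $\mathrm{TV}(P_x,P_{x'})\le1/4$ for points of $[x_j,x_{j+1}]$ at distance at most $c\rho(x_j)/\sqrt k$. The values of $\rho$ on adjacent intervals are comparable, so the points in (5) are separated by at most one knot. The triangle inequality gives (5).

Now let $r$ be absent and $A=E(\beta\mid\theta)$. Restrict to $J_x$ and rescale it to $[-1,1]$. Subtracting an affine function of $\theta$ from $\beta$ and applying an invertible matrix do not affect the distance in (5). We may therefore assume that $\beta$ has mean 0 and identity covariance and is uncorrelated with $\theta$.

We claim that $A$ is then $C$-Lipschitz on $[-1/4,1/4]$. The function $\chi(t)=\log(1+e^t)$ is increasing, convex, and log-concave. For a unit vector $u$, the functions

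$$g_\pm(\theta)=\pi(\theta)\,E\{\chi(\pm u\cdot\beta)\mid\theta\}$$

are therefore log-concave, and their integrals are at most 2. Each of $[-1,-1/2]$ and $[1/2,1]$ contains a point where $E(|u\cdot\beta|\mid\theta)\le C$. At these points $g_\pm\ge c$, by Jensen's inequality. Log-concavity and the bound on the integrals then give $c\le g_\pm\le C$ on $[-1/2,1/2]$. Hence the concave functions $\log g_\pm$ are $C$-Lipschitz on $[-1/4,1/4]$. The claim follows from $u\cdot A=(g_+-g_-)/\pi$.

Put $b=A(\delta)-A(0)$. Because $\operatorname{var}\theta\ge c$, the claim and (4) give $\eta\le C\sqrt k|\delta|$. Lemma 5 at the point 0 now gives (5). ∎

### 5.3 Proof of Theorem 2

Let $p=1$, and let $A$ satisfy (5). The change of variable $t=\int d\theta/\rho(\theta)$ maps $I$ onto $R$. The density of $t$ is $\pi\rho$, whose logarithm is 3-Lipschitz in $t$ by Lemma 4. Put $\varepsilon=c/\sqrt k$, with $c$ so small that (5) applies whenever $|t-t'|\le\varepsilon$.

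Regard $h$ as a function of $t$. Let $\hat h=E(h\mid\beta-A,r)$ and $e(t)=E\{(h-\hat h)^2\mid t\}$, so that $Ee=\mathcal E_A(h)$. Integrate

$$\{h(t)-h(t')\}^2\le2\{h(t)-\hat h\}^2+2\{h(t')-\hat h\}^2$$

against the common part of the two imputation distributions, which has mass at least $1/2$. We obtain

$$\{h(t)-h(t')\}^2\le4\{e(t)+e(t')\},\qquad|t-t'|\le\varepsilon.\tag{6}$$

Let $u(t)=\varepsilon^{-1}\int_t^{t+\varepsilon}h$, so that $du/dt=\{h(t+\varepsilon)-h(t)\}/\varepsilon$. A shift of at most $\varepsilon$ changes the density of $t$ by a bounded factor. Thus (6) implies

$$E(h-u)^2+\varepsilon^2E(du/dt)^2\le C\,\mathcal E_A(h).$$

Lemma 4(iii) now gives

$$\mathcal E_H(h)\le2E(h-u)^2+2\mathcal E_H(u)\le C\varepsilon^{-2}\mathcal E_A(h)\le Ck\,\mathcal E_A(h).$$

With Lemma 6, this proves part (i). It also proves part (ii) when $p=1$ and $r$ is absent.

Next let $p$ be arbitrary, with $r$ still absent, and let $Eh=0$. Apply Lemma 3 with $X=\theta$, $X'=\beta$, and $\Gamma=h$. Given $\mathcal F$, the parameter lies on a line, $h$ has mean 0, and $A(\theta)$ is still the conditional mean of $\beta$. If $\theta$ is degenerate, then $h=0$ under this law. Otherwise the scalar case applies. In both cases,

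$$E(h^2\mid\mathcal F)\le Ck\,E\{(h-\hat h)^2\mid\mathcal F\},$$

because $\hat h$ is a function of $\beta-A$. Taking expectations gives $\operatorname{var}h\le Ck\,\mathcal E_A(h)$.

Finally, if $r$ is present, apply this inequality to the log-concave law of $(\theta,\beta)$ given $r$, and average over $r$. ∎

*Corollary 1.* Under Condition (a), the DA algorithm with missing data $\mathbf z-E(\mathbf z\mid\theta)$ has rate at most $1-c/N$, whatever the dimension of $\theta$. The order in $N$ cannot be improved.

*Proof.* Take $k=N$ in Theorem 2(ii). In example (1) this algorithm has rate $N/(N+1)$. ∎

*Remark 1.* Condition (a) cannot be dropped from Theorem 1 or Theorem 2(ii). If $\theta\sim\mathrm N(0,s^2)$ and $\beta\mid\theta\sim\mathrm N(0,e^{2\theta})$, both prescribe $A=0$. But $\log|\beta|$ predicts $\theta$ with bounded mean squared error, so $\mathcal E_H(\theta)/\mathcal E_A(\theta)\ge cs^2$.

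## 6. LOWER BOUNDS FOR THE GAIN

All three models in this section satisfy Conditions (a) and (b).

### 6.1 The Order $k$ Persists for Nonlinear Reparameterizations

*Theorem 3.* In model (1), let $A$ be $L$-Lipschitz for the norm $\|\cdot\|$. Then $1-\lambda_A\le C\log^2(L+2)/k$, whereas $\lambda_H=0$.

*Proof.* Put $w=\beta-A(\theta)$ and $\theta_*(w)=\inf\{t>0:\|w+A(t)\|\le t\}$, so that $\theta_*\le\theta$. If $\theta-\theta_*>u\ge1$, then $\|w+A(t_i)\|\le t_i+1$ at some positive grid point $t_i=\theta-u-i/(L+1)$, $i\ge0$. Given $\theta$, the vector $w$ is uniform on a cube of volume $\theta^k$. The $i$th event therefore has probability at most $\{(t_i+1)/\theta\}^k$. With $x=\theta/k$, summing over $i$ gives

$$P(\theta-\theta_*>u\mid\theta)\le\{1+(L+1)x\}\,e^{-(u-1)/x}.$$

Because $Ex^4\le C$, we obtain $\mathcal E_A(\theta)\le E(\theta-\theta_*)^2\le C\log^2(L+2)$. Finally, $\operatorname{var}\theta=k+1$. ∎

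### 6.2 Every Partial Centering Can Fail

The next result shows that Theorem 1 does not extend to all functions, and that the $A$ of Theorem 2(i) cannot be taken linear.

*Theorem 4.* Let $p=k=N=1$, and let the posterior density be proportional to

$$\exp(-\theta e^{\beta/\theta})\,1\{\theta\ge1,\ \beta\ge\theta\log\theta\}.$$

Then $\lambda_H=0$, but $\lambda_A=1$ for every linear $A$. In particular, no partial centering is geometrically ergodic.

*Proof.* The support is convex, and so is $V=\theta e^{\beta/\theta}$. With $u=\beta-\theta\log\theta\ge0$, we have $V=\theta^2e^{u/\theta}\ge\theta^2+\theta u$, so the density is integrable. For $T\ge1$, we have $V\le T^2+C$ when $T\le\theta\le T+1/T$ and $u\le1/T$. Hence

$$P(\theta>T)\ge c\,T^{-2}e^{-T^2}.$$

Fix $a$, and put $w=\beta-a\theta$ and $w_T=T\log T-aT$. For large $T$, the event $\theta>T$ implies $w>w_T$. The tangent plane of $V$ at $(T,T\log T)$ gives

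$$V\ge T^2+T(w-w_T)+T(\log T-1-a)(T-\theta).$$

Predicting $h=1\{\theta>T\}$ by $1\{w>w_T\}$, we find

$$\mathcal E_A(h)\le P(\theta\le T,\ w>w_T)\le\frac{C\,T^{-2}e^{-T^2}}{\log T-1-a}.$$

Thus $\mathcal E_A(h)/\operatorname{var}h\to0$ as $T\to\infty$. A reversible chain without a spectral gap is not geometrically ergodic (Roberts and Rosenthal 1997). ∎

### 6.3 Two Parameters Make the Gain Unbounded

The last result shows that Theorem 2(i) fails for $p=2$, even if $A$ may be any measurable function of $\theta$.

*Theorem 5.* For every $K\ge1$ there is a model with $p=2$, $k=1$, and $N=3$ in which $G(A)>K$ for every measurable $A(\theta)$. Hence every reparameterization has $v_A(h)>Kv_H(h)$ for some $h$.

*Proof.* Take independent variables as follows: $\theta_1$ is uniform on $[0,1]$; $\theta_2$ has density proportional to $\theta_2^2$ on $[e^{-T},1]$; $\xi_1$ and $\xi_2$ are standard normal, truncated to $[-1,1]$; and $\epsilon$ has density $e^{-|\epsilon|}/2$. Put

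$$r_j=\theta_j-\delta_j\xi_j\quad(j=1,2),\qquad\beta=\xi_1\log\theta_2+\epsilon.$$

Up to a constant, the negative log-density of $(\theta,\xi,\beta)$ on its convex support is

$$\xi_2^2/2+\max_\pm\{\xi_1^2/2-2\log\theta_2\pm(\xi_1\log\theta_2-\beta)\}.$$

Each function in braces is convex, because its Hessian in $(\xi_1,\theta_2)$ has first entry 1 and determinant $(1\mp\xi_1)/\theta_2^2\ge0$. So Condition (a) holds.

We choose $T$ large, and then a frequency $\nu$, $\delta_2$, and $\delta_1$ small, in this order and independently of $A$. Suppose that $G(A)\le K$. We show that the average slope of $A$ in $\theta_1$ must vary widely with $\theta_2$, and also that it must be nearly constant.

Draw $\theta_j'$ afresh from the law of $\theta_j$ given $r_j$. Let $\Delta_jh$ be the change in $h$ when $\theta_j$ is replaced by $\theta_j'$. Conditioning on more variables reduces the expected variance, so for complex-valued $h$,

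$$E|\Delta_jh|^2\le2\mathcal E_H(h)\le2K\mathcal E_A(h).\tag{7}$$

For $b\in\{0,-T\}$, put $F_b=A-b\theta_1/\delta_1$ and $W_b=A-\beta-br_1/\delta_1$. Then $W_b$ is a function of the reparameterized missing data, and $F_b-W_b=\beta-b\xi_1$. Let $\phi:R\to[0,1]$ be Lipschitz. Predicting $h=\phi(\theta_2)e^{i\nu F_b}$ by $\phi(r_2)e^{i\nu W_b}$ gives

$$\mathcal E_A(h)\le2\nu^2E\{\phi(\theta_2)^2(\beta-b\xi_1)^2\}+2\delta_2^2\operatorname{Lip}(\phi)^2.\tag{8}$$

This holds at every frequency. Taking $\phi=1$ and letting the frequency tend to 0, we obtain from (7) and Fatou's lemma that

$$E(\Delta_jF_b)^2\le M:=4K(T^2+2).\tag{9}$$

Next fix a function $\phi_b$ supported where $|\log\theta_2-b|\le1$, with $\omega_b=E\phi_b(\theta_2)^2>0$. Let $E_b$ denote expectation with weight $\phi_b^2/\omega_b$. On the support of $\phi_b$ we have $E\{(\beta-b\xi_1)^2\mid\theta_2\}\le3$. For $\delta_2$ small relative to $\nu$, (7) and (8) give

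$$E_b|e^{i\nu\Delta_1F_b}-1|^2\le16K\nu^2.$$

Every real $x$ satisfies $|x|\le2|e^{i\nu x}-1|/\nu+\nu x^2$. With $\nu\le\min_b\omega_b/M$, it follows from (9) that

$$E_b|\Delta_1F_b|\le8\sqrt K+\nu M/\omega_b\le9\sqrt K.$$

Put $S=\operatorname{sgn}(\theta_1'-\theta_1)$, $s(\theta_2)=E(S\,\Delta_1A\mid\theta_2)$, and $\kappa=E|\theta_1'-\theta_1|/\delta_1$. Then $E(S\,\Delta_1F_b\mid\theta_2)=s-b\kappa$. Using both values of $b$, we get

$$\kappa T\le18\sqrt K+|E_0s-E_{-T}s|.\tag{10}$$

Given $\theta_1\in[2\delta_1,1-2\delta_1]$, the variable $(\theta_1'-\theta_1)/\delta_1$ is a difference of two independent copies of $\xi_1$. Hence $\kappa\ge c$ when $\delta_1\le1/8$, and $E(S\mid\theta_1)=0$ outside a set of probability $4\delta_1$. The pair $(\theta_1,\theta_1')$ is exchangeable and independent of $(\theta_2,\theta_2')$, so

$$\Delta_2s=-2E\{E(S\mid\theta_1)\,\Delta_2A\mid\theta_2,\theta_2'\}.$$

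By (9) with $b=0$, the function $s$ is square-integrable and $E(\Delta_2s)^2\le16\delta_1M$.

The chain $\theta_2\to\theta_2'$ lives on a compact interval, and its transition density is bounded below near the diagonal. It therefore has a positive spectral gap, which depends only on $T$ and $\delta_2$. Thus $\operatorname{var}s\to0$ as $\delta_1\to0$, uniformly in $A$, and we can make the last term of (10) at most 1. Then $cT\le19\sqrt K$, which is false for large $T$. The assertion about variances follows from Proposition 1. ∎

*Remark 2.* In this model the orbitwise centering leaves only $\epsilon$, so its gain is 1. The whole advantage of PX-DA comes from its ability to adapt the translation to the orbit.

## 7. DISCUSSION

For log-concave posteriors and translation groups, the corollary of Liu and Wu can be strengthened by a factor of at most $Ck$ when the parameter is scalar or the group has a single orbit. Example (1) attains this order against linear and uniformly Lipschitz reparameterizations. The bound fails for every constant if only linear reparameterizations compete. It also fails for asymptotic variances if there are two parameters and the competitor cannot see the orbit.

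These results count iterations. The reparameterizations of Theorem 2 depend on posterior moments and may be expensive to compute or to sample under, whereas the Haar step needs no tuning.

Three questions remain open. First, Theorem 3 says nothing about extremely oscillatory $A$, so we have not shown that the order $k$ in Theorem 2(i) is necessary when every measurable $A$ is allowed. Second, Theorem 5 concerns the least favorable function. We do not know whether the rates of convergence alone stay comparable when $p\ge2$ and $A$ depends only on $\theta$. Third, our arguments do not cover scale or matrix groups.
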